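\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\pr}{\mathrm{p}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sequencing Only the Hits: Finite-Budget Optimality\\ and Exact Worst-Case Regret for Large Scale Screens}
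\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high throughput screen sorts many more cells than can be sequenced. Weinstein, Slabodkin, Gollub and Wood proposed spending the whole sequencing budget on active cells. Their guarantee is asymptotic, concerns fixed allocations in regular parametric models, and depends on unknown information matrices.
We prove a guarantee for every budget and every prior. Suppose the library distribution and the hit rate $\pi$ are known. If no sequence is active with probability above $1-\pi$, then sequencing only active cells exactly maximizes the expected information gain, about any target, among all adaptive designs. The threshold $1-\pi$ is sharp.
Beyond it, we compute the worst-case regret exactly for $\pi\le1/2$. With no condition on the sequence-to-activity map, the regret over $n$ measurements is $(0.3238\ldots+O(\pi))\,n\pi^2$ nats.
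We also find the sharp guaranteed speedup over random sampling, and we bound the regret when the screen is finite and the hit rate and library are unknown.
\end{abstract}

Large screens are an important source of training data for models of protein function. A library of sequences is placed in millions of cells, the cells are sorted by activity, and a small fraction of them are sequenced. The experimenter has to decide which pool that fraction comes from.

\citet{Weinstein2025} showed that a generative model of the library can stand in for the inactive cells during training, a method they call LeaVS. They went on to argue that when activity is rare, no inactive cell should be sequenced at all. Their argument passes through a Gaussian approximation of the posterior. It therefore says little about a network with more parameters than data points, or about an experimenter who revises the allocation as data arrive. They also point out that the optimal allocation in their analysis depends on quantities that are not observed.

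In this article, we show that the recommendation holds without the approximation. Under one scalar condition on the assay it is exactly optimal, for every model and every budget. When the condition fails, we determine how much information can be lost.

\section{Problem Setup and Approach}\label{sec:setup}

Let $\Xc$ be a finite set of sequences. None of our bounds depends on its size. The screen has three stages.
\begin{enumerate}
\item Each of $N$ cells receives an independent sequence $x\sim\pr(x)$ from the library.
\item A cell carrying $x$ is sorted into the active pool ($y=1$) with probability $f_\theta(x)\triangleq\pr_\theta(y=1\mid x)$, and otherwise into the inactive pool ($y=0$).
\item A budget of $n$ cells is sequenced, which reveals their $x$.
\end{enumerate}
The parameter $\theta$ has an arbitrary prior on a standard Borel space $\Theta$, and $\theta\mapsto f_\theta$ need only be measurable. The hit rate is $\pi_\theta\triangleq\sum_x\pr(x)f_\theta(x)$. Until \Cref{sec:unknown} we work in the regime studied by \citet{Weinstein2025}, where $N\to\infty$.

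\begin{assumption}[Known hit rate]\label{asm:hit}
The library $\pr(x)$ is known, both pools are unlimited, and $\pi_\theta=\pi\in(0,1)$ for all $\theta\in\Theta$.
\end{assumption}

Write $r\triangleq\pi/(1-\pi)$. Given $\theta$, measurements are independent. A positive example $X^1$ and a negative example $X^0$ have distributions
\begin{equation}\label{eqn:pools}
\pr_\theta(x\mid y=1)=\frac{\pr(x)f_\theta(x)}{\pi},\qquad
\pr_\theta(x\mid y=0)=\frac{\pr(x)(1-f_\theta(x))}{1-\pi}.
\end{equation}

\paragraph{Baseline}
\citet{Weinstein2025} fix the fraction $q$ of positive examples in advance, take a regular model with $\theta\in\Rb^d$, and let $n\to\infty$. The posterior precision per sample tends to
\begin{equation}\label{eqn:Hq}
H_q=q\,\Ic_1+(1-q)\,\pr(S_0\mid y=0)\,\Ic_0 .
\end{equation}
Here $S_0=\{x:f_{\theta_0}(x)>0\}$ is the true active region, with library mass $\eta$, and $\Ic_y=-\Eb_{\pr(x\mid S_0,y)}[\nabla_\theta^2\log\pr_\theta(y\mid X)|_{\theta_0}]$ is assumed positive definite. Their Proposition~3 states that $q=1$ maximizes $\det H_q$ if $\det(\Ic_1-\frac{\eta}{1-\eta}\Ic_0)>0$, and hence for all small enough $\eta$. (The matrix should be required to be positive definite; see \Cref{sec:asymptotic}.) From a rough calculation they suggest using $q=1$ when $\pi<1/4$, and estimate that doing so multiplies the effective sample size by $1/(3\pi)$.

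\paragraph{Adaptive allocation}
We let $q=1$ compete against a larger class. A \emph{design} chooses the pool for each of the $n$ measurements in turn, using all earlier results and an independent random seed. This includes every fixed $q$, random sampling of cells, and multistage experiments that begin with a pilot run.

\paragraph{Contributions}
First, we prove that $q=1$ is exactly optimal among all designs when $f_\theta\le1-\pi$, for every budget, prior and target of inference (\Cref{thm:main}). Second, we compute the exact worst-case regret of $q=1$ under any upper bound on $f_\theta$, including the trivial bound $1$ (\Cref{thm:sharp}). This shows that the threshold cannot be raised. Third, we replace the estimated speedup $1/(3\pi)$ by a sharp guarantee, and give a prior-free comparison for squared error (\Cref{prop:speedup,prop:estimator}). Finally, we remove \Cref{asm:hit} at an explicit cost (\Cref{thm:finite}).

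\section{Related Work}

The closest result is Proposition~3 of \citet{Weinstein2025}, described above. We know of no later strengthening of it. \citet{Jakobsen2026} optimize information gain over a different design variable, the mixture of molecules that is synthesized and tested. Our criterion is the expected information gain of \citet{Lindley1956}. Because the target is arbitrary, it also covers the prediction-oriented criterion of \citet{Smith2023}.

Choosing between cases and controls is an old problem in choice-based and two-stage sampling \citep{Daganzo1980,Reilly1996}, and \citet{Chen2000} makes the choice sequentially. That literature optimizes the large-sample precision of parametric estimates. In cognitive science, \citet{Navarro2011} and \citet{Hendrickson2016} use information gain to explain why positive evidence is preferred when deterministic hypotheses are sparse. They share our intuition that the rarer class is the more informative one. We find exactly how far it extends for stochastic labels, arbitrary priors and a full sequence of measurements.

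In learning from positive and unlabeled data, an expectation over negatives is rewritten in terms of positives and the marginal \citep{Plessis2015}. We use this identity in \Cref{prop:estimator}. \citet{Niu2016} give conditions under which the resulting risk minimizer has a smaller error bound than one trained on both classes. Their comparison is between upper bounds for particular learners, whereas ours is between the experiments themselves.

Our proofs borrow two ideas. One is the \emph{less noisy} order on channels \citep{Korner1977}, with its characterization by concavity \citep{vanDijk1997,Makur2018}, its tensorization, and comparison with an erasure channel \citep{Polyanskiy2017}. In that language, we find when a positive example is less noisy than a negative one, and by how much this can fail. The other is the backward induction by which a uniformly best experiment remains best in a sequential design, which goes back to \citet{DeGroot1962}. We need a version with an error term and finite pools, and prove it below.

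\section{Method}\label{sec:method}

\subsection{Allocation and training}

The rule we analyze is to sequence active cells until the budget is spent, turning to inactive cells only if the active pool runs out. Its data are denoted $\Dc_n^+$. Under \Cref{asm:hit} this is the design $q=1$.

Inference is Bayesian. With a known library, the log likelihood under any design equals, up to a term free of $\theta$, the LeaVS objective of \citet{Weinstein2025},
\begin{equation}
\sum_{i\text{ sequenced}}\log\pr_\theta(y_i\mid x_i)+\sum_{i\text{ not sequenced}}\log\sum_x\pr_\theta(y_i\mid x)\pr(x).
\end{equation}
So our guarantees apply to their procedure as it stands.

\subsection{Design evaluation}

A \emph{target} is a random element $U$ of a standard Borel space, jointly distributed with $\theta$ and independent of the screen given $\theta$. We score a design with data $\Dc$ by the mutual information $I(U;\Dc)$, in nats. For $U=\theta$ this is the expected drop in posterior entropy. For $U=(X^\star,Y^\star)$, a test sequence from any fixed distribution together with its label, it is the expected drop in predictive log loss. The most active sequence is another possible target. The \emph{regret} of our rule is
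\begin{equation}
R_n(U)\triangleq\sup_{\text{designs}}I(U;\Dc)-I(U;\Dc_n^+)\ \ge 0 .
\end{equation}
The competing design may be tailored to the prior and the target. Our rule uses neither.

\section{Theory}\label{sec:theory}

We first identify the only feature of $f_\theta$ that can make a negative example preferable. We then bound the regret, show that the bound is sharp, and relax the assumptions.

\subsection{Saturated activity}

Call a sequence \emph{saturated} if $f_\theta(x)>1-\pi$. Let
\begin{equation}
s\triangleq\Eb\Big[\sum_x\pr_\theta(x\mid y=1)\,\Ib\big(f_\theta(x)>1-\pi\big)\Big]\in[0,1]
\end{equation}
be the prior probability that a positive example is saturated.

Saturation is a demanding property. At a hit rate of $1\%$, a saturated sequence must be sorted as active in over $99\%$ of the cells that carry it. Suppose every cell, whatever its sequence, has probability at least $\pi$ of ending up in the inactive pool, for instance through failed expression or a sorting error. Then $s=0$. This condition refers only to the hit rate and the sensitivity of the assay. It does not require $f_\theta$ to vanish anywhere.

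\subsection{Optimal allocation at every budget}

\begin{theorem}[Positive examples are optimal]\label{thm:main}
Let \Cref{asm:hit} hold. For every prior, every target $U$ and every $n\ge1$,
\begin{equation}
R_n(U)\le\frac n2\Big(\frac{\pi}{1-\pi}\Big)^2 s .
\end{equation}
In particular, if $f_\theta(x)\le1-\pi$ for all $\theta$ and $x$, then $q=1$ maximizes $I(U;\Dc)$ over all adaptive designs.
\end{theorem}

The proof is in \Cref{apx:main}. To see where the threshold comes from, define, for a bounded random variable $T\ge0$,
\[
\Ent(T)\triangleq\Eb[T\log T]-\Eb[T]\log\Eb[T].
\]
Uncertainty about $T=f_\theta(x)$ contributes $\pr(x)\Ent(T)/\pi$ to the information in a positive example, and $\pr(x)\Ent(1-T)/(1-\pi)$ to the information in a negative one. These are Jensen gaps of two functions, with curvatures proportional to $1/(\pi t)$ and $1/((1-\pi)(1-t))$. The first curvature is at least the second exactly when $t\le1-\pi$. This comparison does not involve the prior, so it remains valid after any amount of data has been collected.

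Next we find the exact worst case. For $0<b\le1$, let
\begin{equation}\label{eqn:Delta}
\Delta(\pi,b)\triangleq\sup_T\frac{r\Ent(1-T)-\Ent(T)}{\Eb[T]},
\end{equation}
where $T$ ranges over random variables in $[0,b]$ with positive mean. We will see that two-valued $T$ suffice. Define also
\[
c_\star\triangleq\max_{0\le u\le1}2u\,(u-1-\log u)=0.3238\ldots
\]

\begin{theorem}[Exact worst-case regret]\label{thm:sharp}
Fix $0<\pi\le1/2$, $b\in[\pi,1]$ and $n\ge1$. Over all sequence spaces, libraries, models, priors and targets that satisfy \Cref{asm:hit} and $f_\theta\le b$,
\begin{equation}
\sup R_n(U)=n\,\Delta(\pi,b).
\end{equation}
The supremum is the same if we restrict to $U=\theta$. Moreover, $\Delta(\pi,b)=0$ if and only if $b\le1-\pi$, and
\begin{equation}\label{eqn:constant}
c_\star\pi^2\le\Delta(\pi,1)\le\frac{c_\star\pi^2}{(1-\pi)^3}.
\end{equation}
\end{theorem}

The proof is in \Cref{apx:sharp}. Thus the threshold in \Cref{thm:main} is sharp at every budget, and no hit rate is low enough to guarantee exact optimality by itself. A low hit rate does guarantee near optimality. The case $b=1$ places no restriction on the sequence-to-activity map, and its bound can be evaluated as soon as the cells are sorted.

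\subsection{Efficiency}

How many randomly chosen cells are $n$ positive examples worth? Let $\Dc_m^{\mathrm{iid}}$ consist of $m$ independent pairs from $\pr(x)\pr_\theta(y\mid x)$.

\begin{proposition}[Sharp speedup]\label{prop:speedup}
Let $\pi<b\le1-\pi$ and $m,n\ge1$. The inequality $I(\theta;\Dc_n^+)\ge I(\theta;\Dc_m^{\mathrm{iid}})$ holds for every problem satisfying \Cref{asm:hit} and $f_\theta\le b$ if and only if
\begin{equation}
m\le\frac{1-b}{\pi}\,n .
\end{equation}
\end{proposition}

The proof is in \Cref{apx:speedup}. For example, if no sequence is active more than half the time, the budget is effectively multiplied by $1/(2\pi)$, for every $n$ and every prior.

For squared error, the optimality of $q=1$ does not need a prior.

\begin{proposition}[Smaller error at every parameter]\label{prop:estimator}
Let \Cref{asm:hit} hold with $f_\theta\le1-\pi$. For every design with budget $n$ and every vector-valued statistic $g(\Dc)$, there is a statistic $g^+(\Dc_n^+)$ such that, for all $\theta\in\Theta$,
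\[
\Eb_\theta[g^+(\Dc_n^+)]=\Eb_\theta[g(\Dc)],\qquad
\Cov_\theta[g^+(\Dc_n^+)]\preceq\Cov_\theta[g(\Dc)].
\]
\end{proposition}

The proof is in \Cref{apx:estimator}. It follows that $q=1$ also minimizes the Bayes risk and the minimax risk for estimating any function of $\theta$ in squared error, including the map $f_\theta$ itself.

\subsection{Unknown hit rate and library}\label{sec:unknown}

We now drop \Cref{asm:hit}. The screen has $N\ge n$ cells, and all $N$ labels are observed before sequencing. If $K$ cells are active, a design can collect at most $K$ positive and $N-K$ negative examples. Our rule collects $\min(n,K)$ positive examples. Let $R_{n,N}$ be its regret for the target $\theta$, with the labels included in the data of every design.

Exact optimality can now fail even without saturation. If $f_\theta=\theta f$ for a fixed nonconstant $f$, then only the negative examples depend on $\theta$. The loss is small when $N$ is large.

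\begin{theorem}[Finite screens]\label{thm:finite}
Suppose $0<\pi_\theta\le\bar\pi<1$ for all $\theta$, and put $\bar r=\bar\pi/(1-\bar\pi)$. The following hold for every prior.
\begin{enumerate}
\item[(a)] Suppose the library is known. Let $\bar s\le1$ be defined like $s$, with threshold $1-\bar\pi$. Then
\begin{equation}
R_{n,N}\le\frac{n\,\bar r^2\,\bar s}{2}+\frac{n}{\bar r\,(N+1)}.
\end{equation}
\item[(b)] Suppose the library $\pr_\theta(x)$ also depends on $\theta$, so that $\pi_\theta=\sum_x\pr_\theta(x)f_\theta(x)$, and that $f_\theta\le b<1-\bar\pi$. Then for any library model $\hat\pr(x)$,
\begin{equation}
R_{n,N}\le\frac{n\,\Eb[\KL(\pr_\theta(x)\,\|\,\hat\pr(x))]}{1-\bar\pi-b}+\frac{n}{\bar r\,(N+1)}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in \Cref{apx:finite}. Any valid upper bound $\bar\pi$ may be used, so the right-hand sides can be optimized over it. For instance, with $b=1/2$ and $\bar\pi=1/4$, the regret per measurement in part (b) is at most $3/(N+1)$ plus four times the expected KL error of the library model.

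\subsection{The asymptotic criterion}\label{sec:asymptotic}

The condition of \citet{Weinstein2025} concerns a single parameter value, and it can hold when some sequences are saturated. To complete the comparison we record its exact form. This is the two-point case of the equivalence theorem of \citet{Kiefer1960}.

\begin{proposition}\label{prop:trace}
Let $\Ic_0$ and $\Ic_1$ be positive definite and $\eta<1$. Then $q=1$ maximizes $\det H_q$ if and only if
\begin{equation}\label{eqn:trace}
\frac{\eta-\pi}{1-\pi}\,\tr(\Ic_1^{-1}\Ic_0)\le d .
\end{equation}
This holds when $\Ic_1-\frac{\eta}{1-\eta}\Ic_0$ is positive definite. It can fail when that matrix only has a positive determinant, even with $\pi<1/4$.
\end{proposition}

The proof and the example are in \Cref{apx:trace}. The conclusion of \citet{Weinstein2025} for sufficiently small $\eta$ is unaffected.

\section{Results}

We evaluate our bounds at the sizes of the three studies in \citet{Weinstein2025}. We run no new experiments. In each case we treat the library as known, and allow saturated sequences and any prior consistent with the stated hit rate.

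\paragraph{Synthetic and TCR data}
The synthetic study has $n=2000$ and $\pi=0.015$. Under \Cref{asm:hit}, \Cref{thm:sharp} shows that no adaptive design gains more than $0.16$ nats over $q=1$, about any target. For the T cell receptor study, $n=170$ and $\pi=0.034$, and the bound is $0.08$ nats. These are totals over the whole experiment.

\paragraph{Antibody screen}
This screen sorted $N=2.25\times10^7$ cells and yielded $n=9000$ sequences, at a hit rate below $1\%$. With $\bar\pi=0.01$ and $\bar s\le1$, \Cref{thm:finite}(a) gives
\[
R_{n,N}\le\frac{9000}{2\cdot99^2}+\frac{99\cdot9000}{2.25\times10^7}<0.5\text{ nats}.
\]
Sequencing an active cell in this screen also revealed binding counts. The bound remains valid with such readouts (\Cref{apx:lemmas}).

\section{Discussion}

When the library and hit rate are known, the choice between the two pools is settled by comparing the hit rate with the rate at which the assay misses its best sequences. If the second is at least the first, no amount of prior knowledge or adaptation improves on sequencing only the hits. Otherwise, the largest possible improvement is of order $\pi^2$ per measurement.

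\paragraph{Limitations and assumptions}
The results on information gain average over the prior and assume exact Bayesian inference. \Cref{prop:estimator} needs no prior, but the statistic it constructs may be expensive to compute. We do not claim optimality for every loss function. We assume that the two pools cost the same to sequence. The constants in \Cref{thm:sharp} and \Cref{prop:speedup} are sharp, but we have not shown this for \Cref{thm:finite}.

\paragraph{Future directions}
Many sorters divide active cells into several bins, and our results do not say how to share the budget among them. It would also be useful to find the best allocation when the library model is poor, since negative examples then help to learn the library.

\clearpage
\appendix
\section{Proofs}

We use $0\log0=0$. A subscript $\mu$ on $I$ or $\Eb$ means that $(U,\theta)$ has law $\mu$. Note that $\Ent(aT)=a\Ent(T)$ for constants $a\ge0$.

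\subsection{Two lemmas}\label{apx:lemmas}

The first lemma compares the two pools at a single sequence. Put $\tau=1-\pi$ and
\[
\phi(t)=t\log t-r(1-t)\log(1-t),\qquad t\in[0,1].
\]
For every random variable $T\in[0,1]$,
\begin{equation}\label{eqn:gap}
r\Ent(1-T)-\Ent(T)=\phi(\Eb T)-\Eb\phi(T).
\end{equation}
Since $\phi''(t)=1/t-r/(1-t)$ and $\tau=1/(1+r)$, the function $\phi$ is strictly convex on $[0,\tau]$ and strictly concave on $[\tau,1]$.

\begin{lemma}[One sequence]\label{lem:scalar}
For each $\pi\in(0,1)$ there is a convex function $\omega$ on $[0,1]$, with $0\le\omega(t)\le\frac12r^2\,t\,\Ib(t>1-\pi)$, such that every random variable $T\in[0,1]$ satisfies
\[
r\Ent(1-T)\le\Ent(T)+\Eb\,\omega(T).
\]
\end{lemma}

\begin{proof}
Let $\omega=0$ on $[0,\tau]$ and $\omega(t)=\phi(\tau)+\phi'(\tau)(t-\tau)-\phi(t)$ on $[\tau,1]$. Then $\omega$ is nonnegative and convex. The function $\phi+\omega$ is also convex, because it continues $\phi|_{[0,\tau]}$ along its tangent line. By Jensen's inequality,
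\[
\phi(\Eb T)\le(\phi+\omega)(\Eb T)\le\Eb\phi(T)+\Eb\omega(T),
\]
and \Cref{eqn:gap} gives the stated inequality. From $\phi'(t)=\log t+r\log(1-t)+1+r$ and $\phi(1)=0$ we get
\[
\omega(1)=\phi(\tau)+\pi\phi'(\tau)=\log\tau+\pi(1+r)=r-\log(1+r)\le r^2/2 .
\]
Convexity and $\omega(0)=0$ give $\omega(t)\le t\,\omega(1)$.
\end{proof}

The second lemma passes from one measurement to an adaptive design. It does not use \Cref{asm:hit}.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that, given $(U,\theta)$, each measurement from pool $y$ is an independent copy of a variable $X^y$ whose law depends only on $\theta$. Let $e:\Theta\to[0,\infty]$ be measurable, and suppose that
\begin{equation}\label{eqn:onestep}
I_\mu(U;X^0)\le I_\mu(U;X^1)+\Eb_\mu e(\theta)\qquad\text{for every law $\mu$ of $(U,\theta)$.}
\end{equation}
Let the pools contain $K_1,K_0\le\infty$ cells, with $K_0+K_1\ge n$. Let $\Dc_n^+$ consist of $\min(n,K_1)$ positive and $n-\min(n,K_1)$ negative examples. Then for every $\mu$ and every design with budget $n$,
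\[
I_\mu(U;\Dc)\le I_\mu(U;\Dc_n^+)+n\,\Eb_\mu e(\theta).
\]
The same holds if both the hypothesis and the conclusion are restricted to $U=\theta$.
\end{lemma}

\begin{proof}
The seed is independent of $(U,\theta)$, so $I_\mu(U;\Dc)\le I_\mu(U;\Dc\mid\text{seed})$. We may therefore assume that the design is deterministic. We use induction on $n$, simultaneously for all $\mu$ and all pool sizes. The case $n=0$ is trivial.

Let the first measurement be $Z$, taken from pool $y$. Given $Z=z$, the remaining steps form a design with budget $n-1$, under the posterior $\mu_z$, with one cell removed from pool $y$. Let $\Dc'$ be the data that our rule would collect with this budget and these pools. Its numbers of positive and negative examples do not depend on $z$. The average over $z$ of $\Eb_{\mu_z}e$ is $\Eb_\mu e$. So the chain rule and the induction hypothesis give
\[
I_\mu(U;\Dc)\le I_\mu(U;Z)+I_\mu(U;\Dc'\mid Z)+(n-1)\Eb_\mu e
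=I_\mu(U;Z,\Dc')+(n-1)\Eb_\mu e .
\]
If $y=1$, or if $K_1\le n-1$, then $(Z,\Dc')$ contains $\min(n,K_1)$ positive examples. It is then $\Dc_n^+$ up to ordering, and we are done.

Otherwise, $Z$ is a negative example and $\Dc'$ consists of $n-1$ positive examples. Apply the chain rule in the other order, and use \Cref{eqn:onestep} for the posterior given $\Dc'$:
\begin{align*}
I_\mu(U;Z,\Dc')&=I_\mu(U;\Dc')+I_\mu(U;X^0\mid\Dc')\\
&\le I_\mu(U;\Dc')+I_\mu(U;X^1\mid\Dc')+\Eb_\mu e=I_\mu(U;\Dc_n^+)+\Eb_\mu e .
\end{align*}
This completes the induction. The last statement follows because the relation $U=\theta$ is preserved by conditioning.
\end{proof}

Suppose that sequencing an active cell also reveals another readout with finitely many values, such as a binding count. This can only increase $I_\mu(U;X^1)$, so \Cref{eqn:onestep} still holds. All our upper bounds on the regret are proved through \Cref{eqn:onestep}, and so they remain valid.

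\subsection{Proof of \Cref{thm:main}}\label{apx:main}

\begin{proof}
Fix any law $\mu$ of $(U,\theta)$ and put $T_x=\Eb_\mu[f_\theta(x)\mid U]$. By \Cref{eqn:pools}, given $U$ the variables $X^1$ and $X^0$ have mass functions $\pr(x)T_x/\pi$ and $\pr(x)(1-T_x)/(1-\pi)$. Using $1/(1-\pi)=r/\pi$, we obtain
\begin{equation}\label{eqn:info}
I_\mu(U;X^1)=\frac1\pi\sum_x\pr(x)\Ent(T_x),\qquad
I_\mu(U;X^0)=\frac1\pi\sum_x\pr(x)\,r\Ent(1-T_x).
\end{equation}
Apply \Cref{lem:scalar} to each $T_x$. Since $\omega$ is convex, $\Eb_\mu\omega(T_x)\le\Eb_\mu\omega(f_\theta(x))$. Hence \Cref{eqn:onestep} holds with
\[
e(\theta)=\frac1\pi\sum_x\pr(x)\,\omega(f_\theta(x))
\le\frac{r^2}{2}\sum_x\pr_\theta(x\mid y=1)\,\Ib\big(f_\theta(x)>1-\pi\big).
\]
The prior mean of the right-hand side is $r^2s/2$. Now apply \Cref{lem:exchange} with $K_0=K_1=\infty$.
\end{proof}

\subsection{Proof of \Cref{thm:sharp}}\label{apx:sharp}

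For lower bounds we use problems in which successive measurements concern independent parts of $\theta$.

\begin{lemma}[Independent blocks]\label{lem:blocks}
Let $T$ be uniform on a list $t_0,\ldots,t_{k-1}\in[0,b]$, with repetitions allowed and $\Eb T\ge\pi$. There are problems indexed by $L\ge1$, satisfying \Cref{asm:hit} and $f_\theta\le b$, with the following property. For any fixed $n_1$ and $n_0$, if $\Dc$ consists of $n_1$ positive and $n_0$ negative examples, then
\[
\lim_{L\to\infty}I(\theta;\Dc)=\frac{n_1\Ent(T)+n_0\,r\Ent(1-T)}{\Eb T}.
\]
\end{lemma}

\begin{proof}
Put $\beta=\pi/\Eb T\le1$. Take sequences $(j,i)\in\{1,\ldots,L\}\times\Zb_k$, each of mass $\beta/(Lk)$. If $\beta<1$, add one sequence $*$ of mass $1-\beta$. Let $\theta$ be uniform on $\Zb_k^L$, and set $f_\theta(j,i)=t_{i+\theta_j}$ and $f_\theta(*)=0$. Every $\theta$ has hit rate $\beta\,\Eb T=\pi$. Each $f_\theta(j,i)$ is distributed as $T$, so \Cref{eqn:info} gives
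\[
I(\theta;X^1)=\frac{\Ent(T)}{\Eb T},\qquad I(\theta;X^0)=\frac{r\Ent(1-T)}{\Eb T}.
\]

Let $X_1,\ldots,X_n$ be the $n=n_0+n_1$ measurements, and let $J\in\{*,1,\ldots,L\}^n$ list their blocks. The total activity of a block is the same for all $j$ and $\theta$. So $J$ is independent of $\theta$, and each of its independent entries gives equal mass to $1,\ldots,L$. It follows that $I(\theta;\Dc)=I(\theta;\Dc\mid J)$ and $I(\theta;X_l)=I(\theta;X_l\mid J)$.

Given a value of $J$ in which no numbered block is repeated, the measurements depend on distinct independent coordinates of $\theta$, so their informations add. The other values of $J$ have total probability at most $n^2/L$. Given any value of $J$, both the joint information and the sum of the individual informations lie in $[0,n\log k]$. Therefore $|I(\theta;\Dc)-\sum_lI(\theta;X_l)|\le n^3\log(k)/L$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:sharp}]
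Write $\Delta=\Delta(\pi,b)$. Taking $T$ constant shows $\Delta\ge0$.

\emph{Upper bound.} In \Cref{eqn:info} we have $T_x\in[0,b]$ and $\sum_x\pr(x)\Eb T_x=\pi$. Terms with $\Eb T_x=0$ vanish. So $I_\mu(U;X^0)-I_\mu(U;X^1)\le\Delta$ for every $\mu$, and \Cref{lem:exchange} with $e\equiv\Delta$ gives $R_n(U)\le n\Delta$. If $b\le\tau$, then $\Delta=0$ by \Cref{lem:scalar}, and the regret is zero. Assume $b>\tau$ from now on.

\emph{The extremal $T$.} Let $a$ maximize the slope $(\phi(b)-\phi(t))/(b-t)$ over $t\in[0,\tau]$. Let $\ell$ be the line through $(a,\phi(a))$ and $(b,\phi(b))$. The choice of $a$ gives $\phi\ge\ell$ on $[0,\tau]$, and strict concavity then gives $\phi>\ell$ on $(\tau,b)$. On $[0,b]$ define
\[
\gamma(t)=(\phi(t)-\ell(t))\,\Ib(t\ge a)\ \ge0 .
\]
On $[0,\tau]$, the function $\phi-\ell$ is convex, nonnegative and zero at $a$. It is thus nonincreasing on $[0,a]$ and nondecreasing on $[a,\tau]$. This has two consequences.

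First, $\phi-\gamma=\ell+(\phi-\ell)\Ib(t<a)$ is convex on $[0,b]$. For $T\in[0,b]$, Jensen's inequality gives
\[
\phi(\Eb T)-\Eb\phi(T)\le\phi(\Eb T)-\Eb[(\phi-\gamma)(T)]\le\gamma(\Eb T),
\]
with equality when $T\in\{a,b\}$. Second, $\gamma$ is convex on $[0,\tau]$ with $\gamma(0)=0$, so $\gamma(t)/t$ is nondecreasing on $(0,\tau]$. Together with \Cref{eqn:gap}, these show that
\[
\Delta=\max_{\tau\le t\le b}\frac{\gamma(t)}{t}>0 .
\]
The supremum in \Cref{eqn:Delta} is attained by some $T_\star\in\{a,b\}$ with $\Eb T_\star\ge1-\pi\ge\pi$.

\emph{Lower bound.} Since $\Delta>0$, the variable $T_\star$ is not constant. Increase its probability of equalling $b$ slightly, to a rational number. The resulting $T$ is uniform on a finite list and has mean at least $\pi$. By continuity, its ratio in \Cref{eqn:Delta} can be made arbitrarily close to $\Delta$. By \Cref{lem:blocks}, the information about $\theta$ in $n$ negative examples minus that in $n$ positive examples tends to $n$ times this ratio. Hence $\sup R_n(\theta)\ge n\Delta$.

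\emph{The constant.} Let $\chi(w)=w\,(w/2-1-\log(w/2))$ for $w\ge0$. Then $\chi\ge0$, $\chi(0)=\chi(2)=0$, and $\max_{[0,2]}\chi=c_\star$. Since $\chi'(2)=0$ and $\chi''(w)=1-1/w$, the function $\chi(w)\Ib(w\ge2)$ is a convex minorant of $\chi$. So for every bounded $W\ge0$,
\begin{equation}\label{eqn:chi}
\Ent(W)-\tfrac12\Var(W)=\chi(\Eb W)-\Eb\chi(W)\le\chi(\Eb W)\,\Ib(\Eb W<2)\le c_\star .
\end{equation}
Equality holds for the variable $W_\star\in\{0,2\}$ whose mean maximizes $\chi$ on $[0,2]$. Also, since $(t\log t)''=1/t$, Taylor's theorem gives $\Ent(T)\ge\frac12\Var(T)$ for $T\in[0,1]$, and $\Ent(T)\le\Var(T)/(2t_{\min})$ for $T\ge t_{\min}>0$.

Now take $b=1$. With $W=(1-T_\star)/r$, \Cref{eqn:chi} gives
\[
r\Ent(1-T_\star)-\Ent(T_\star)\le r^2\big(\Ent(W)-\tfrac12\Var(W)\big)\le c_\star r^2 .
\]
Dividing by $\Eb T_\star\ge1-\pi$ proves the upper bound in \Cref{eqn:constant}.

For the lower bound, let $v=r/(1+2r)$ and $T=1-vW_\star$. Then $1/(1+2r)\le T\le1$, so $\Ent(T)\le\frac12(1+2r)v^2\Var(W_\star)=\frac12rv\Var(W_\star)$. Therefore
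\[
r\Ent(1-T)-\Ent(T)\ge rv\,c_\star=\frac{c_\star\pi^2}{1-\pi^2}\ge c_\star\pi^2 .
\]
Since $\Eb T\le1$, this gives $\Delta(\pi,1)\ge c_\star\pi^2$.
\end{proof}

\subsection{Proof of \Cref{prop:speedup}}\label{apx:speedup}

\begin{proof}
Put $\alpha=\pi/(1-b)\le1$, and suppose first that $m\alpha\le n$. \Cref{lem:scalar}, with $1-b$ in place of $\pi$, shows that $\Ent(1-T)\le\frac{b}{1-b}\Ent(T)$ for $T\in[0,b]$. The label of a random cell $Z=(X,Y)$ is independent of $\theta$. So \Cref{eqn:info} gives, for every $\mu$,
\[
I_\mu(\theta;Z)=\pi I_\mu(\theta;X^1)+(1-\pi)I_\mu(\theta;X^0)
=\sum_x\pr(x)\big(\Ent(T_x)+\Ent(1-T_x)\big)\le\alpha\,I_\mu(\theta;X^1).
\]
The right-hand side equals $I_\mu(\theta;Z')$, where $Z'$ is a positive example with probability $\alpha$ and a blank otherwise. Replace the $m$ random cells by copies of $Z'$, one at a time. Each replacement does not decrease the information, by the chain rule and the last display applied to the posterior given the other $m-1$ observations. Hence
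\[
I(\theta;\Dc_m^{\mathrm{iid}})\le\Eb\,G(M),\qquad G(j)\triangleq I(\theta;\Dc_j^+),\quad M\sim\mathrm{Binomial}(m,\alpha).
\]
With $\Hc$ denoting Shannon entropy, $G(j+1)-G(j)=\Hc(X^1\mid\Dc_j^+)-\Hc(X^1\mid\theta)$ for a fresh positive example $X^1$. This is nonnegative and nonincreasing in $j$. So the linear interpolation of $G$ is nondecreasing and concave, and $\Eb\,G(M)\le G(m\alpha)\le G(n)$.

Now suppose $m\alpha>n$. Let $T$ be uniform on $\{b-2\epsilon,b\}$, with $\epsilon>0$ small enough that $T\ge\pi$. Apply \Cref{lem:blocks}, conditioning on the labels of the random cells. As $L\to\infty$,
\[
\frac{I(\theta;\Dc_m^{\mathrm{iid}})}{I(\theta;\Dc_n^+)}\to\frac{m\pi}{n}\Big(1+\frac{\Ent(1-T)}{\Ent(T)}\Big).
\]
As $\epsilon\to0$ we have $\Ent(T)\sim\epsilon^2/(2b)$ and $\Ent(1-T)\sim\epsilon^2/(2(1-b))$. The right-hand side therefore tends to $m\alpha/n>1$.
\end{proof}

\subsection{Proof of \Cref{prop:estimator}}\label{apx:estimator}

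\begin{proof}
For $h:\Xc\to\Rb$, define
\[
(\Lambda h)(x)=\frac{\sum_{x'}\pr(x')h(x')-\pi h(x)}{1-\pi}.
\]
By \Cref{eqn:pools}, $\Eb_\theta[(\Lambda h)(X^1)]=\Eb_\theta[h(X^0)]$. The condition $f_\theta(x)\le1-\pi$ is equivalent to $rf_\theta(x)\le1-f_\theta(x)$, which gives $r^2\pr_\theta(x\mid y=1)\le\pr_\theta(x\mid y=0)$. Thus
\[
\Var_\theta[(\Lambda h)(X^1)]=r^2\Var_\theta[h(X^1)]\le r^2\,\Eb_\theta\big[(h(X^1)-\Eb_\theta h(X^0))^2\big]\le\Var_\theta[h(X^0)].
\]
So replacing $h(X^0)$ by $(\Lambda h)(X^1)$ preserves the mean and does not increase the second moment, at every $\theta$.

For a deterministic design and scalar $g$, we construct by induction on $n$ a statistic $g^+$ with the same two properties. For $n=0$ take $g^+=g$. For $n\ge1$, fix the first observation $x_1$ and apply the induction hypothesis to the remaining steps. This yields a function $\tilde g(x_1,x_2,\ldots,x_n)$, to be evaluated at positive examples $x_2,\ldots,x_n$. If the first measurement is positive, set $g^+=\tilde g$. If it is negative, obtain $g^+$ by applying $\Lambda$ to $\tilde g$ in its first argument, and use the previous paragraph for each fixed $x_2,\ldots,x_n$.

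A randomized design is a mixture of finitely many deterministic designs. We average their statistics $g^+$, which preserves both properties by Jensen's inequality. The map $g\mapsto g^+$ is linear and does not depend on $\theta$. For vector-valued $g$, apply it to each coordinate. The scalar result for $v^\top g$, for every $v$, then gives the covariance inequality.
\end{proof}

\subsection{Proof of \Cref{thm:finite}}\label{apx:finite}

\begin{proof}
We treat both parts together, with $\pr_\theta(x)=\pr(x)$ in part (a). Let $\delta(u,v)=u\log(u/v)-u+v\ge0$, with $\delta(0,v)=v$, and $\delta(u,0)=\infty$ for $u>0$. For distributions $P,Q$ on $\Xc$ and $u,v>0$,
\begin{equation}\label{eqn:mass}
\sum_x\delta\big(uP(x),vQ(x)\big)=u\KL(P\|Q)+\delta(u,v).
\end{equation}
Fix a law $\mu$ of $\theta$ and let $w_\theta=1/(1-\pi_\theta)$. For bounded $V=V(\theta)\ge0$, define
\[
\Ent_w(V)\triangleq\min_{v\ge0}\Eb_\mu[w_\theta\,\delta(V,v)].
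\]
The minimizer is the mean of $V$ under the tilted law $\tilde\mu\propto w_\theta\mu$. The minimum is $\Eb_\mu[w_\theta]$ times $\Ent(V)$ computed under $\tilde\mu$. Put
\[
A_x=\pr_\theta(x)f_\theta(x),\qquad B_x=\pr_\theta(x)(1-f_\theta(x)),\qquad C_x=\pr_\theta(x).
\]

\emph{The two pools.} We have $B_x=(1-\pi_\theta)\pr_\theta(x\mid y=0)$. Write the minimizers for the $B_x$ as $vQ(x)$, with $v>0$ and $Q$ a distribution. By \Cref{eqn:mass},
\begin{equation}\label{eqn:B}
\sum_x\Ent_w(B_x)\ge\Eb_\mu\KL\big(\pr_\theta(\cdot\mid y=0)\,\|\,Q\big)\ge I_\mu(\theta;X^0).
\end{equation}
Similarly, $A_x=\pi_\theta\pr_\theta(x\mid y=1)$. Take any constant $\hat\pi>0$, and bound each minimum by its value at $\hat\pi\,\Eb_\mu[\pr_\theta(x\mid y=1)]$. Since $w_\theta\pi_\theta\le\bar r$, \Cref{eqn:mass} gives
\begin{equation}\label{eqn:A}
\sum_x\Ent_w(A_x)\le\bar r\,I_\mu(\theta;X^1)+\Eb_\mu[w_\theta\,\delta(\pi_\theta,\hat\pi)].
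\end{equation}

\emph{Comparing the pools.} We next find a function $e_0\ge0$, not depending on $\mu$, with
\begin{equation}\label{eqn:AB}
\sum_x\Ent_w(B_x)\le\frac1{\bar r}\sum_x\Ent_w(A_x)+\Eb_\mu e_0(\theta).
\end{equation}
In part (a), let $\bar\omega$ be the function from \Cref{lem:scalar} for $\bar\pi$. Apply that lemma to $T=f_\theta(x)$ under $\tilde\mu$, multiply by $\pr(x)\Eb_\mu[w_\theta]/\bar r$, and sum over $x$. This gives \Cref{eqn:AB} with
\[
e_0(\theta)=\frac{w_\theta}{\bar r}\sum_x\pr(x)\bar\omega(f_\theta(x))
\le\frac{\bar r^2}{2}\sum_x\pr_\theta(x\mid y=1)\,\Ib\big(f_\theta(x)>1-\bar\pi\big),
\]
where we again used $w_\theta\pi_\theta\le\bar r$.

In part (b), let $\kappa=(1-\bar\pi)/(1-\bar\pi-b)$. We claim that
\[
\Phi(A,C)=\bar r^{-1}A\log A+\kappa\,C\log C-(C-A)\log(C-A)
\]
is convex on the cone $0\le A\le bC$. By continuity it is enough to check the interior. There, the second derivative in direction $(u,v)$ is
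\[
\frac{u^2}{\bar rA}+\frac{\kappa v^2}{C}-\frac{(v-u)^2}{C-A}.
\]
By the Cauchy--Schwarz inequality, this is nonnegative if $\bar rA+C/\kappa\le C-A$. That condition holds because
\[
(1+\bar r)A=\frac{A}{1-\bar\pi}\le\frac{bC}{1-\bar\pi}=\Big(1-\frac1\kappa\Big)C .
\]
Jensen's inequality under $\tilde\mu$ now gives $\Ent_w(B_x)\le\bar r^{-1}\Ent_w(A_x)+\kappa\Ent_w(C_x)$. Bounding $\Ent_w(C_x)$ by its value at $v=\hat\pr(x)$ and using $w_\theta\le1/(1-\bar\pi)$, we obtain \Cref{eqn:AB} with
\[
e_0(\theta)=\frac{\KL(\pr_\theta(x)\,\|\,\hat\pr(x))}{1-\bar\pi-b}.
\]

\emph{Averaging over the labels.} By \Cref{eqn:B,eqn:A,eqn:AB}, for each constant $\hat\pi>0$, \Cref{eqn:onestep} holds for $U=\theta$ with
\[
e(\theta)=e_0(\theta)+\bar r^{-1}w_\theta\,\delta(\pi_\theta,\hat\pi).
\]
Condition on the labels $Y_{1:N}$, of which $K$ are positive. Given the labels and $\theta$, the sequences are independent with laws $\pr_\theta(x\mid Y_i)$. Choosing an unsequenced cell is therefore the same as choosing a pool. Apply \Cref{lem:exchange} to the posterior given $Y_{1:N}$, with $K_1=K$, $K_0=N-K$ and $\hat\pi=(K+1)/(N+1)$. Then average over the labels. The term $I(\theta;Y_{1:N})$ is common to all designs, so
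\[
R_{n,N}\le n\,\Eb\,e_0(\theta)+\frac n{\bar r}\,\Eb[w_\theta\,\delta(\pi_\theta,\hat\pi)].
\]
It remains to bound the last expectation, by the standard calculation for Laplace's estimator. Given $\theta$, we have $K\sim\mathrm{Binomial}(N,\pi_\theta)$, so
\[
\Eb[\pi_\theta/\hat\pi\mid\theta]=1-(1-\pi_\theta)^{N+1}\le1,\qquad
\Eb[\hat\pi-\pi_\theta\mid\theta]=\frac{1-\pi_\theta}{N+1}.
\]
Using $\log z\le z-1$, we get $\Eb[\delta(\pi_\theta,\hat\pi)\mid\theta]\le(1-\pi_\theta)/(N+1)$. Hence $\Eb[w_\theta\,\delta(\pi_\theta,\hat\pi)]\le1/(N+1)$, which proves both parts.
\end{proof}

\subsection{Proof of \Cref{prop:trace}}\label{apx:trace}

\begin{proof}
All positive examples lie in $S_0$, so $\pr(S_0\mid y=0)=(\eta-\pi)/(1-\pi)$. By \Cref{eqn:Hq}, $q\mapsto\log\det H_q$ is concave, with derivative $d-\tr(H_1^{-1}H_0)$ at $q=1$. It is maximized at $q=1$ exactly when this derivative is nonnegative, which is \Cref{eqn:trace}. If $\Ic_1-\frac{\eta}{1-\eta}\Ic_0$ is positive definite, then $H_0\preceq\frac{\eta}{1-\eta}\Ic_0\prec H_1$, and \Cref{eqn:trace} follows.

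For the example, let $d=2$ and $\theta_0=0$. Take one inactive sequence of mass $3/4$, and four sequences of mass $1/16$ with activities $0.9\pm\theta_1$ and $0.9\pm\theta_2$, where $|\theta_1|,|\theta_2|<0.05$. Then $\eta=1/4$, and the hit rate is $\pi=0.225$ for every $\theta$. Direct calculation gives $\Ic_1=\frac{50}{81}\mathrm{Id}$ and $\Ic_0=50\,\mathrm{Id}$. The matrix $\Ic_1-\frac13\Ic_0$ is a negative multiple of the $2\times2$ identity, so its determinant is positive. But $\pr(S_0\mid y=0)=1/31$, so $H_0=\frac{50}{31}\mathrm{Id}\succ H_1$, and the unique optimum is $q=0$.
\end{proof}

\end{document}
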